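# Adaptive learning from one Markov trajectory via an invariance principle for Gibbs posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract**: Dwork et al. [6, 7] and Bassily et al. [3] showed that an i.i.d. sample can serve for $k$ adaptively chosen learning tasks if its size is multiplied by about $\sqrt k$. We prove that this remains true for a stationary Markov chain on an arbitrary state space, assuming only a pseudo-spectral gap $\gamma>0$. The main result is an invariance principle: after thinning the chain, the joint law of $k$ adaptively specified Gibbs estimators is close in total variation to their joint law under i.i.d. sampling. Up to logarithmic factors, $\sqrt k\,b/(\gamma\alpha^2)$ observations then suffice to solve $k$ learning problems of PAC-Bayes complexity $b$ with accuracy $\alpha$. We also obtain a reusable holdout, and a procedure that answers $M$ adaptive queries on $d$-bit records from $\sqrt d\log M/(\gamma\alpha^3)$ observations. No mixing time appears in these bounds. The principle is false for general differentially private algorithms.

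*Keywords:* Adaptive data analysis, reusable holdout, Gibbs posterior, Markov chains, pseudo-spectral gap, oracle inequality.

## 1 Introduction

A data set is rarely used only once. Models are fitted, inspected, redesigned and fitted again, so each learning problem depends on the data through the solutions of the previous ones. For i.i.d. observations, [6, 7, 3] used differential privacy to show that $k$ adaptive uses cost a factor $\sqrt k$ in sample size, rather than $k$. This covers repeated risk minimization, the reusable holdout, and the estimation of exponentially many expectations on a finite domain. Reuse is especially hard to avoid with time series, where no fresh sample can be drawn.

For dependent data, the guarantees are weaker. Under concentration assumptions, typical stability [2] and transcript compression [13] give a cost linear in $k$. Rapoport, Cohen and Stemmer [17] showed that noise addition cannot improve on this if the queries are only assumed to be concentrated. They concluded that more structure or new algorithms are needed. The holdout for Markov chains in [21] is also linear in its budget. Kontorovich, Sadigurschi and Stemmer [13] recovered $\sqrt k$ when the conditional law of each observation, given the others, is close in total variation to its marginal. One can also thin a chain at its mixing time and couple it with an independent sample, as in [20].

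A spectral gap provides neither of the last two properties. The walk on a bounded-degree expander with $2^d$ vertices has a constant gap and a mixing time of order $d$, and on general state spaces the mixing time can be infinite. For a *single* learning problem, however, the gap is enough: PAC-Bayes bounds hold with effective sample size $n\gamma$ [1, 12]. To our knowledge, it was open whether the three i.i.d. results above hold with this effective sample size.

We show that they do. Up to logarithmic factors, the following trajectory lengths suffice for accuracy $\alpha$.

| Task | Concentration and compression | This paper |
|---|---|---|
| $k$ risk minimizations, each over $M$ predictors | $k\log M/(\gamma\alpha^2)$ | $\sqrt k\log M/(\gamma\alpha^2)$ |
| Holdout with $M$ validations and $k$ rejections | $k\log M/(\gamma\alpha^2)$ | $\sqrt k\log M/(\gamma\alpha^2)$ |
| $M$ statistical queries on $d$-bit records | $d\log M/(\gamma\alpha^4)$ | $\sqrt d\log M/(\gamma\alpha^3)$ |

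The last column consists of the i.i.d. bounds of [3, 7], divided by $\gamma$. All three follow from one invariance principle, which says that the outputs of Gibbs posteriors cannot distinguish the thinned chain from an i.i.d. sample. This holds even when the two laws of the data are almost singular.

The proof replaces the observations one at a time. This is Lindeberg's method, applied to partition functions in [5]. As in the theory of spin glasses, the effect of one observation is expanded in a few independent draws, or replicas, from Gibbs measures. The spectral gap controls each term, provided that no interval of the data has leaked more information than a multiple of its length. That condition is itself known only for i.i.d. data. We break the circularity by including a smooth version of the condition in the function to which Lindeberg's method is applied.

Section 2 gives the setting and Section 3 defines the procedures. The invariance principle and the oracle inequality are stated in Section 4. Section 5 contains two further applications and discusses the limits of the results. Section 6 contains the proofs.

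## 2 Setting and notations

We write $[N]=\{1,\dots,N\}$ and $m(f)=\int f\,dm$. The Dirac mass at $x$ is $\delta_x$, and $\mathrm{KL}$ is the Kullback-Leibler divergence. An *interval* is a non-empty set of consecutive elements of $[N]$. The letters $C,C_0,C_1$ denote absolute constants. All functions and kernels are assumed jointly measurable.

### 2.1 Observations and objectives

Let $(Z_t)$ be a stationary Markov chain on a measurable space $\mathcal Z$, with kernel $P$ and stationary law $\pi$. From a trajectory of length $n=N\tau$ we keep
$$X_i=Z_{i\tau}\quad(i\in[N]),\qquad S=\sum_{i=1}^N\delta_{X_i}.$$
An analyst asks successive questions about $\pi$, and a procedure that holds $S$ answers them. The analyst may know $P$ and $\pi$, but sees the data only through the answers. By conditioning on the analyst's own randomness, we may assume that each question is a function of the previous answers.

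In the *i.i.d. experiment*, the same interaction is run on independent variables $X'_1,\dots,X'_N$ with law $\pi$.

### 2.2 Pseudo-spectral gap

Let $\lambda(P)$ be the norm of $P$ on the centered functions of $L^2(\pi)$. The pseudo-spectral gap of Paulin [16] is
$$\gamma_{ps}=\max_{j\ge1}\frac{1-\lambda(P^j)^2}{j}.$$
If $j$ attains the maximum, then $j\gamma_{ps}\le1$ and $\lambda(P^j)^2\le e^{-j\gamma_{ps}}$. Submultiplicativity gives
$$\lambda(P^\tau)^2\le e^{-j\gamma_{ps}\lfloor\tau/j\rfloor}\le e^{1-\tau\gamma_{ps}}.\tag{2.1}$$

## 3 Gibbs estimators and Gibbs protocols

Fix $\beta>0$, the inverse temperature per observation. Let $\Pi$ be a finite non-zero measure on a parameter space, and let $\ell_\theta:\mathcal Z\to[0,1]$ be a family of losses. For a positive measure $m$ of mass $N$ on $\mathcal Z$, the associated *partition function* and *Gibbs measure* are
$$\Lambda(m)=\int e^{-\beta m(\ell_\theta)}\,\Pi(d\theta),\qquad G^m(d\theta)=\frac{e^{-\beta m(\ell_\theta)}}{\Lambda(m)}\,\Pi(d\theta).$$
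Positive constants are partition functions, and so are positive multiples of partition functions.

A *Gibbs step* is a family of probability densities, indexed by such measures $m$, of the form
$$p(o\mid m)=\frac{e^{-\beta m(f_o)}}{\Lambda_{o,1}(m)\,\Lambda_{o,2}(m)}.\tag{3.1}$$
Here $f_o$ takes values in $[0,1]$, and $\Lambda_{o,1},\Lambda_{o,2}$ are partition functions. The densities are taken with respect to a probability measure that does not depend on $m$.

A *Gibbs protocol* with $k$ steps draws $o_t\sim p_t(\cdot\mid S)$ for $t=1,\dots,k$, where the Gibbs step $p_t$ is chosen as a function of $o_1,\dots,o_{t-1}$. Its *transcript* is $T=(o_1,\dots,o_k)$.

**Example 3.1 (Gibbs estimator).** For a prior $\Pi$, drawing $\hat\theta\sim G^S$ is a Gibbs step, with $f_\theta=\ell_\theta$, $\Lambda_{\theta,1}=\Lambda$ and $\Lambda_{\theta,2}=1$. This is the estimator of [4], and the exponential mechanism of [15].

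**Example 3.2 (Monitor).** Consider a finite stream of tests $(q_j,a_j)$, $j=1,\dots,J$, with $q_j:\mathcal Z\to[0,1]$ and $a_j\in\mathbb R$. Put
$$w_j=e^{\beta(Na_j-m(q_j))},\qquad W_0=1,\qquad W_j=W_{j-1}+w_j.$$
On receiving test $j$, the monitor raises an alarm and stops with probability $w_j/W_j$. It passes the first $j$ tests with probability $1/W_j$. Hence it stops at $j$ with probability $w_j/(W_{j-1}W_j)$, and never stops with probability $1/W_J$.

Each $W_j$ is a partition function, so the whole run is *one* Gibbs step, however long the stream is. The monitor is a variant of the sparse vector technique [8].

## 4 Invariance principle and oracle inequality

### 4.1 Invariance principle

Fix $\delta\in(0,1)$ and put $L=\log(100Nk/\delta)$. The notation $\widetilde O$ hides a power of $L$. We make the following assumptions, where $C_0$ is a sufficiently large absolute constant.

- **(A1)** The chain is stationary and $\gamma_{ps}\ge\gamma>0$.
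- **(A2)** The lag satisfies $\lambda:=\lambda(P^\tau)\le\exp(-C_0L^2)$.
- **(A3)** The inverse temperature satisfies $k\beta^2\le10^{-4}/L$.

By (2.1), (A2) holds for $\tau=\lceil(1+2C_0L^2)/\gamma\rceil$. With this choice, $n=O(NL^2/\gamma)$.

**Theorem 4.1.** *Assume (A1)–(A3). For every Gibbs protocol with $k$ steps, the law of $T$ computed on $X_1,\dots,X_N$ is within total variation distance $\delta$ of its law in the i.i.d. experiment.*

There is no condition on the state space, the parameter spaces or the priors. Any i.i.d. guarantee on the outputs of such a protocol therefore holds for the chain, with an additional failure probability $\delta$.

### 4.2 Oracle inequality

At round $t$, the analyst chooses a parameter space, a prior $\Pi_t$ and losses $\ell_{t,\theta}$ with values in $[0,1]$, and receives the Gibbs estimator $\hat\theta_t$. Put $R_t(\theta)=\pi(\ell_{t,\theta})$.

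**Theorem 4.2.** *Assume (A1)–(A3). With probability at least $1-3\delta$, for all $t\in[k]$,*
$$R_t(\hat\theta_t)\le\inf_\rho\left\{\int R_t\,d\rho+\frac{\mathrm{KL}(\rho,\Pi_t)+2L}{\beta N}\right\}+5\beta\sqrt k,$$
*where the infimum is over all probability measures on the $t$-th parameter space.*

For a target accuracy $\alpha\in(0,1)$, take
$$\beta=\frac1{\sqrt k}\min\left\{\frac\alpha{20},\frac1{100\sqrt L}\right\}.\tag{4.1}$$
Let $b\ge1$. If $N\ge2(b+2L)/(\alpha\beta)$, then $R_t(\hat\theta_t)\le\int R_t\,d\rho+\alpha$ for every $t$ and every $\rho$ with $\mathrm{KL}(\rho,\Pi_t)\le b$. The required trajectory length is
$$n=\widetilde O\left(\frac{\sqrt k\,b}{\gamma\alpha^2}\right).$$
Uniform priors on $M$ predictors correspond to $b=\log M$.

## 5 Examples of holdout reuse and statistical queries

### 5.1 Reusable holdout

The analyst submits at most $M$ pairs $(q,v)$, where $q:\mathcal Z\to[0,1]$ and $v$ is a claimed value of $\pi(q)$, such as a training error. Each pair is processed by the monitor of Example 3.2:

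1. Submit the test $(q,\,v-\alpha/2)$. If there is an alarm, reject $v$ as *too high*.
2. Otherwise submit $(1-q,\,1-v-\alpha/2)$. If there is an alarm, reject $v$ as *too low*.
3. If neither test raises an alarm, accept $v$.

A new monitor is started after each rejection. The procedure stops after $k\le M$ rejections.

**Theorem 5.1.** *Assume (A1) and (A2), take $\beta$ as in (4.1), and let $N\ge12\log(2M/\delta)/(\alpha\beta)$. With probability at least $1-4\delta$:*

- *every accepted value satisfies $|v-\pi(q)|\le\alpha$;*
- *every value rejected as too high satisfies $v\ge\pi(q)+\alpha/4$;*
- *every value rejected as too low satisfies $v\le\pi(q)-\alpha/4$.*

*In particular, $n=\widetilde O\big(\sqrt k\log(2M)/(\gamma\alpha^2)\big)$ observations suffice.*

### 5.2 Exponentially many statistical queries

Suppose that the queries $q:\mathcal Z\to[0,1]$ depend on the state only through an observed record in $\{0,1\}^d$. The rest of the state may be hidden.

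**Corollary 5.2.** *Under (A1), there is a procedure that uses*
$$n=\widetilde O\left(\frac{\sqrt d\,\log(2M)}{\gamma\alpha^3}\right)$$
*observations and, with probability at least $1-4\delta$, estimates $\pi(q)$ within $\alpha$ for each of $M$ adaptively chosen queries.*

As in the i.i.d. case, the running time is exponential in $d$. For the expander walk of the introduction, with $M$ polynomial in $d$ and constant $\alpha$, the trajectory is much shorter than one mixing time.

### 5.3 Limits of the results

**Remark 5.3 (Optimality).** The kernel $P(z,\cdot)=(1-\gamma)\delta_z+\gamma\pi$ satisfies (A1). A trajectory of length $n$ can be simulated from $1+\mathrm{Bin}(n-1,\gamma)$ independent draws from $\pi$. At constant confidence, any procedure valid under (A1) thus gives an i.i.d. procedure with $O(n\gamma+1)$ observations.

Steinke and Ullman [19, Theorem 1.2 and Section 3.6] proved that, for suitable constant accuracy and confidence, no procedure can answer $Cm^2$ adaptive queries from $m$ i.i.d. records of $Cm^2$ bits. Hence the factor $\sqrt d/\gamma$ in Corollary 5.2 is necessary when $M\ge d$. The factor $\sqrt k/\gamma$ in Sections 4.2 and 5.1 is also necessary, because a query $q$ can be answered by minimizing the loss $(\theta-q)^2$ over a grid, or by submitting the grid values to the holdout. We do not claim joint optimality in all the parameters.

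Gibbs steps are $3\beta$-differentially private: changing one observation changes their density by a factor at most $e^{3\beta}$. This property alone does not imply Theorem 4.1.

**Proposition 5.4.** *For large odd $N$, put $\beta=N^{-1/2}$. There are a finite reversible chain with $\lambda(P)\le\exp(-\log^3N)$ and an adaptive sequence of $k=O(\sqrt N\log^3N)$ algorithms, each $\beta$-differentially private, such that the total variation distance between the laws of their outputs on the chain and in the i.i.d. experiment tends to $1$.*

For fixed $\delta$ and $\tau=1$, this example satisfies (A1)–(A3).

## 6 Proofs of the main results

### 6.1 Some technical lemmas

The first lemma is the only place where the spectral gap is used. Its recursion resembles those in proofs of the expander Chernoff bound [10].

**Lemma 6.1.** *Fix $i\in[N]$, $\kappa\ge0$ and a $\sigma$-finite measure $d\omega$. For $0\le l<i$, let $p_l\ge0$ be a function of $(\omega,X_1,\dots,X_l)$ with $\int p_l\,d\omega\le1$. Let $f$ be a function of $(\omega,X_1,\dots,X_{i-1})$ such that*
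$$|f|\le p_{i-1}\qquad\text{and}\qquad|f|\le e^{\kappa(i-l)}p_l\quad\text{for all }0\le l<i.$$
*Then, for every function $\varphi(\omega,x)$ bounded by $1$ in absolute value,*
$$\left|\mathbb E\int f\,\big[\varphi(\omega,X_i)-\pi(\varphi(\omega,\cdot))\big]\,d\omega\right|\le4\lambda e^{2\kappa}.$$

*Proof.* The left side is at most $2$, and it vanishes for $i=1$. So we may assume $i\ge2$ and $\lambda e^\kappa\le1/2$.

Put $F_l=\min_{j\le l}e^{\kappa(i-j)}p_j$. This sequence decreases, $F_0$ is not random, $|f|\le F_{i-1}$, and $\int\mathbb EF_l\,d\omega\le e^{\kappa(i-l)}$. For fixed $\omega$, let $a_l=\|\mathbb E[F_l\mid X_l]\|_2$. Then $a_1\le F_0$.

For $l\ge2$, the Markov property shows that $\mathbb E[F_{l-1}\mid X_l]$ is obtained by applying the adjoint of $P^\tau$ to $\mathbb E[F_{l-1}\mid X_{l-1}]$. Separating the mean from the centered part gives
$$a_l\le\|\mathbb E[F_{l-1}\mid X_l]\|_2\le\mathbb EF_{l-1}+\lambda a_{l-1}.$$
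Therefore
$$\int a_{i-1}\,d\omega\le\sum_{l=0}^{i-2}\lambda^{i-2-l}e^{\kappa(i-l)}\le2e^{2\kappa}.$$
Finally, for fixed $\omega$, the Markov property and the Cauchy-Schwarz inequality give
$$\big|\mathbb E f\,[\varphi(X_i)-\pi(\varphi)]\big|\le\mathbb E\big[F_{i-1}\,|P^\tau\varphi(X_{i-1})-\pi(\varphi)|\big]\le\lambda a_{i-1}.$$
Integrate over $\omega$. ∎

To apply this lemma, we need a way to erase observations. Fix a Gibbs protocol and a transcript $T$, and put $\phi_t(m)=\log p_t(o_t\mid m)$. Let $G^m_{t,1},G^m_{t,2}$ be the Gibbs measures of the two partition functions in $p_t(o_t\mid m)$. Under $G^m_{t,r}$, the symbol $\ell_\theta$ denotes the losses of that partition function.

Logarithms of partition functions are convex, so $\phi_t$ is concave. Its derivative in a direction $e$ is $e(\nabla\phi_t(m))$, where
$$\nabla\phi_t(m)=\beta\Big(-f_{o_t}+\sum_{r=1}^2\int\ell_\theta\,G^m_{t,r}(d\theta)\Big)$$
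is a function on $\mathcal Z$ with values in $[-\beta,2\beta]$. Define probability measures on $\mathcal Z$ by
$$\nu_0=\pi,\qquad\psi_t=\nabla\phi_t(N\nu_{t-1}),\qquad d\nu_t\propto e^{2\psi_t}\,d\nu_{t-1}.$$
This is a multiplicative weights update, as in [9], but it appears only in the analysis. The measure $\nu_t$ is a function of $o_1,\dots,o_t$.

We now allow data vectors $y\in(\mathcal Z\cup\{*\})^N$, where $*$ marks an erased entry. At step $t$, each erased entry is replaced by $\nu_{t-1}$:
$$m_t(y)=\sum_{j:\,y_j\ne*}\delta_{y_j}+|\{j:y_j=*\}|\,\nu_{t-1},\qquad p(T\mid y)=\prod_{t=1}^kp_t(o_t\mid m_t(y)).$$
For every $y$, this is a probability density with respect to a common measure $dT$. When nothing is erased, it is the density of the actual transcript. Let $y^A$ denote $y$ with the entries in $A$ erased, and define
$$I_A(y)=\log\frac{p(T\mid y)}{p(T\mid y^A)}.$$

The next lemma is a variant of the max-information bounds of [7, 18].

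**Lemma 6.2.** *In the i.i.d. experiment, $\mathbb Ee^{I_{[N]}(X')}\le e^{5k\beta^2N}$. If $q_1,\dots,q_M:\mathcal Z\to[0,1]$ are determined by $T$, then, with probability at least $1-\delta$,*
$$\max_{j\le M}\left|\frac{S(q_j)}N-\pi(q_j)\right|\le\frac52\beta\sqrt k+\frac{\log(2M/\delta)}{2\beta N}.$$

*Proof.* Write $I=I_{[N]}(X')$ and $p_*(T)=p(T\mid *,\dots,*)$. By concavity, $I\le\sum_t(S-N\nu_{t-1})(\psi_t)$. By Hoeffding's lemma, $\log\nu_{t-1}(e^{2\psi_t})\le2\nu_{t-1}(\psi_t)+5\beta^2$. Hence
$$\sum_{j=1}^N\log\frac{d\nu_k}{d\pi}(X'_j)\ge2I-5k\beta^2N.$$
It follows that
$$\mathbb Ee^I=\int p_*(T)\,\mathbb E_{X'}e^{2I}\,dT\le e^{5k\beta^2N}\int p_*(T)\,\mathbb E_{X'}\prod_j\frac{d\nu_k}{d\pi}(X'_j)\,dT=e^{5k\beta^2N}.$$

If $T\sim p_*$ is independent of $X'$, Hoeffding's inequality bounds the probability of a deviation larger than $u$ by $2Me^{-2Nu^2}$. By the Cauchy-Schwarz inequality, its probability in the i.i.d. experiment is at most $(2Me^{5k\beta^2N-2Nu^2})^{1/2}$. This is at most $\delta$ for $u=2\beta\sqrt k+\sqrt{\log(2M/\delta)/N}$. Conclude with $\sqrt{x/N}\le\beta/2+x/(2\beta N)$. ∎

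**Lemma 6.3.** *Assume (A3). In the i.i.d. experiment, with probability at least $1-\delta/4$, we have $I_A(X')\le C_1L|A|$ for all intervals $A$.*

*Proof.* By Lemma 6.2, $I_{[N]}\le5k\beta^2N+L\le2LN$ outside an event of probability $e^{-L}$.

Let $A\ne[N]$ be an interval, and put
$$\eta=\frac{|A|}N,\qquad S_A=\sum_{j\in A}\delta_{X'_j},\qquad\Delta=\frac{\eta S-S_A}{1-\eta}.$$
Then $S+\Delta$ is a positive measure of mass $N$, and $m_t((X')^A)=(1-\eta)(S+\Delta)+\eta N\nu_{t-1}$. Concavity gives
$$I_A\le\eta I_{[N]}+(1-\eta)\sum_t\big[\phi_t(S)-\phi_t(S+\Delta)\big].$$
Write $\langle\cdot\rangle_{t,r}$ for the average under $G^S_{t,r}$. Put $H=\sum_t\nabla\phi_t(S)$ and $v_{t,r}(\theta)=-\beta\Delta(\ell_\theta-\langle\ell\rangle_{t,r})$. By (3.1), the last inequality reads
$$I_A\le\eta I_{[N]}+(S_A-\eta S)(H)+(1-\eta)\sum_{t,r}\log\langle e^{v_{t,r}}\rangle_{t,r}.\tag{6.1}$$
The first term is at most $2L|A|$.

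The second term is at most $|A|\max_{j,j'}[H(X'_j)-H(X'_{j'})]$. The $t$-th summand of $H(X'_j)-H(X'_{j'})$ is the derivative at $u=0$ of
$$\log p_t\big(o_t\mid S+u(\delta_{X'_j}-\delta_{X'_{j'}})\big).$$
It is bounded by $3\beta$. Being a score function, it has mean zero given $X'$ and the previous outputs. By Azuma's inequality, the maximum is at most $6\beta\sqrt{kL}\le1$ outside an event of probability $N^2e^{-2L}$.

For the third term, note that the law of $T$ given $X'$ is invariant under permutations of $X'$. We may therefore replace $A$ by a uniform random subset of the same size, independent of $(T,X')$. Apply Hoeffding's bound for sampling without replacement [11, Theorem 4] to the smaller of $A$ and its complement. For each $\theta$, it shows that $v_{t,r}(\theta)$ is sub-Gaussian with variance proxy
$$\sigma^2=\frac{\beta^2\min(|A|,N-|A|)}{(1-\eta)^2}\le\frac{2\beta^2|A|}{1-\eta}.$$
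Thus $\mathbb E\langle\exp(v_{t,r}^2/4\sigma^2)\rangle_{t,r}\le\sqrt2$. Outside an event of probability $3kN^2e^{-3L}$, these averages are at most $e^{3L}$ for all $t$, $r$ and $A$. Jensen's inequality then gives $\langle\exp(v_{t,r}^2/(12L\sigma^2))\rangle_{t,r}\le e$.

Since $\langle v_{t,r}\rangle_{t,r}=0$, the usual equivalence of sub-Gaussian conditions yields $\log\langle e^{v_{t,r}}\rangle_{t,r}\le CL\sigma^2$. So the third term of (6.1) is at most $4CLk\beta^2|A|\le C|A|$. The three exceptional probabilities sum to less than $\delta/4$. ∎

The last lemma describes the effect of restoring one observation. Suppose $y_i=*$, and let $y[x]$ be $y$ with $x\in\mathcal Z$ placed at position $i$. For $A\subset[N]\setminus\{i\}$, put
$$h_A(x)=\log\frac{p(T\mid y^A[x])}{p(T\mid y^A)},\qquad h=h_\emptyset.$$
With $e_t=\delta_x-\nu_{t-1}$, formula (3.1) gives
$$h_A(x)=-\sum_{t=1}^k\Big[\beta e_t(f_{o_t})+\sum_{r=1}^2\log\big(1+b_{t,r,A}(x)\big)\Big],\tag{6.2}$$
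where
$$b_{t,r,A}(x)=\int\big(e^{-\beta e_t(\ell_\theta)}-1\big)\,G_{t,r}^{m_t(y^A)}(d\theta).\tag{6.3}$$
The integrand depends only on $(T,\theta,x)$. Under (A3), it is bounded by $2\beta$ in absolute value.

**Lemma 6.4.** *Fix $y$ with $y_i=*$, and $x\in\mathcal Z$.*

*(i) For every $A$ not containing $i$, $|h(x)-h_A(x)|\le2k\beta^2|A|$.*

*(ii) If $T\sim p(\cdot\mid y)$, then $\mathbb Ee^{u|h(x)|}\le2e^{9u^2k\beta^2}$ for all $u\ge1$.*

*Proof.* (i) The linear terms of (6.2) cancel. There remain $2k$ mixed second differences of log-partition functions, in the directions $e_t$ and $e'_t=m_t(y)-m_t(y^A)$. Up to sign, each is $\beta^2$ times an average of covariances of $e_t(\ell_\theta)$ and $e'_t(\ell_\theta)$ under Gibbs measures. These two variables are bounded by $1$ and $|A|$ respectively.

(ii) We have $h(x)=\sum_t\xi_t$, where $\xi_t=\phi_t(m_t(y)+e_t)-\phi_t(m_t(y))$ and $|\xi_t|\le3\beta$. Conditionally on the previous outputs, $\mathbb Ee^{\xi_t}=1$. Jensen's inequality and Hoeffding's lemma give $-\frac92\beta^2\le\mathbb E\xi_t\le0$. A second use of Hoeffding's lemma gives $\mathbb Ee^{\pm u\xi_t}\le e^{9u^2\beta^2}$. Iterate over $t$. ∎

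### 6.2 Proof of Theorem 4.1

**Step 1: a smooth cutoff.** Put $K_0=(C_1+2)L$ and
$$Q(y)=\sum_{A\text{ interval}}\exp\Big(\frac{I_A(y)}{|A|}-K_0\Big).$$
Take $X'$ independent of the chain, and let $Y^i=(X_1,\dots,X_i,X'_{i+1},\dots,X'_N)$. For a function $F$ of the transcript with values in $[0,1]$, define
$$J_i=\mathbb E\int F(T)\,p(T\mid Y^i)\,e^{-Q(Y^i)}\,dT.$$
Clearly $\mathbb E_{\rm chain}F(T)\ge J_N$. On the event of Lemma 6.3, $Q(X')\le N^2e^{-2L}\le\delta/4$, so $J_0\ge\mathbb E_{\rm iid}F(T)-\delta/2$. We will prove that
$$|J_i-J_{i-1}|\le7e^{-L}\qquad(i\in[N]).\tag{6.4}$$
Summing gives $\mathbb E_{\rm chain}F(T)\ge\mathbb E_{\rm iid}F(T)-\delta$ for every such $F$, which is the theorem.

Fix $i$ and let $y=(X_1,\dots,X_{i-1},*,X'_{i+1},\dots,X'_N)$. For each interval $A$, put
$$c_A=\exp\Big(\frac{I_A(y)}{|A|}-K_0\Big),\qquad g_A(x)=\begin{cases}h(x)/|A|,&i\in A,\\ (h(x)-h_A(x))/|A|,&i\notin A.\end{cases}$$
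Then $Q(y)=\sum_Ac_A$ and $Q(y[x])=\sum_Ac_Ae^{g_A(x)}$. Consequently,
$$J_i-J_{i-1}=\mathbb E\int F(T)\,p(T\mid y)\,\big[\Gamma(X_i)-\Gamma(X'_i)\big]\,dT,\tag{6.5}$$
where
$$\Gamma(x)=\exp\Big(h(x)-\sum_Ac_Ae^{g_A(x)}\Big).$$
By Lemma 6.4(i) and (A3), $|g_A|\le\max(1,|h|)$.

**Step 2: polynomial approximation.** Let $\mathcal G=\{Q(y)\le6L\}$ and $D=\lceil70L\rceil$. Consider the entire function
$$(\zeta_0,(\zeta_A))\longmapsto\exp\Big(\zeta_0-\sum_Ac_Ae^{\zeta_A}\Big).$$
Let $\Gamma_D(x)$ be its Taylor polynomial at the origin, of total degree $D$, evaluated at $(h(x),(g_A(x)))$. We claim that, for all fixed $y$ and $x$,
$$\int p(T\mid y)\,\big|\Gamma(x)-\mathbf 1_{\mathcal G}\Gamma_D(x)\big|\,dT\le3e^{-L}.\tag{6.6}$$
There are three cases.

- If $|h|\le1$ and $\mathcal G$ fails, then $\Gamma\le\exp(1-6L/e)\le e^{-L}$.
- If $|h|\le1$ and $\mathcal G$ holds, apply Cauchy's estimate on $|z|=2$ to $z\mapsto\exp(zh-\sum_Ac_Ae^{zg_A})$. It gives
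$$|\Gamma-\Gamma_D|\le2^{-D}\exp(2+6e^2L)\le e^{-L}.$$
- If $|h|>1$, then $\Gamma\le e^{|h|}$, and Cauchy's estimate on $|z|=1/|h|$ gives
$$\mathbf 1_{\mathcal G}|\Gamma_D|\le(D+1)e^{1+6eL}|h|^D.$$

Assumption (A3) implies $72Dk\beta^2\le1$. So Lemma 6.4(ii), with $u=2D$, gives
$$\mathbb E\big[e^{D|h|}\mathbf 1_{|h|>1}\big]\le e^{-D}\,\mathbb Ee^{2D|h|}\le2e^{-D/2}.$$
The third case therefore contributes at most $2(D+2)e^{1+6eL-D/2}\le e^{-L}$. This proves (6.6).

**Step 3: replicas.** Call *elementary* the functions of $x$ that appear in (6.2), namely $\beta e_t(f_{o_t})$ and $\log(1+b_{t,r,A}(x))$. Put $K=K_0+\log(6L)$. Let $U$ be a product of elementary functions with non-random indices, and let $c$ be a function of $(T,y)$ with $|c|\le\mathbf 1_{\mathcal G}$. We claim that
$$\left|\mathbb E\int c\,p(T\mid y)\,\big[U(X_i)-U(X'_i)\big]\,dT\right|\le4\lambda e^{2K}.\tag{6.7}$$

Condition on $X'_{i+1},\dots,X'_N$. In place of $U$, consider first a product of $s$ factors $b_{t_j,r_j,A_j}$ and any number of factors $\beta e_t(f_{o_t})$. By (6.3), this product is an integral over $s$ replicas $\theta_1,\dots,\theta_s$. Its integrand has the form $(2\beta)^s\varphi(\omega,x)$, where $\omega=(T,\theta_1,\dots,\theta_s)$ and $|\varphi|\le1$.

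For $0\le l<i$, put $B_l=\{l+1,\dots,i\}$ and define
$$p_l(\omega)\,d\omega=p(T\mid y^{B_l})\,dT\ \prod_{j=1}^sG_{t_j,r_j}^{m_{t_j}(y^{A_j\cup B_l})}(d\theta_j).$$
Here $d\omega$ is formed from $dT$ and the measures $\Pi$ of the partition functions involved, which depend only on $T$. Each $p_l$ is a probability density that depends on the chain only through $X_1,\dots,X_l$. Since $y^{B_{i-1}}=y$, the density that occurs in (6.7) is $p_{i-1}$.

On $\mathcal G$ we have $c_{B_l}\le6L$, that is,
$$p(T\mid y)\le e^{K(i-l)}\,p(T\mid y^{B_l}).$$
Erasing one entry changes the density of a Gibbs measure by a factor at most $e^{2\beta}$. Hence
$$|c|\,p_{i-1}\le e^{(K+2\beta s)(i-l)}\,p_l\qquad(0\le l<i).$$
Integrating out $X'_i$ replaces $\varphi(\omega,X'_i)$ by $\pi(\varphi(\omega,\cdot))$. Lemma 6.1, with $f=c\,p_{i-1}$ and $\kappa=K+2\beta s$, bounds the left side of (6.7) for this product by
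$$4\lambda e^{2K}(2\beta e^{4\beta})^s\le4\lambda e^{2K}2^{-s}.$$

For a general $U$, expand each logarithm as $\sum_{j\ge1}(-1)^{j-1}b^j/j$. The series converge uniformly, and $\sum_{j\ge1}2^{-j}/j<1$. This proves (6.7).

**Step 4: summation.** The polynomial $\Gamma_D$ has at most $(3N^2)^D$ monomials in $h$ and the $g_A$. Their coefficients are functions of $(T,y)$. On $\mathcal G$, Cauchy's estimate on the unit polydisc bounds them by $e^{1+6eL}$.

By (6.2), each of $h$ and the $g_A$ is a combination of at most $6k$ elementary functions, with non-random coefficients in $[-1,1]$. Combining (6.5), (6.6) and (6.7), we get
$$|J_i-J_{i-1}|\le6e^{-L}+4\lambda\,e^{2K+1+6eL}(18kN^2)^D.$$
We have $K=O(L)$, $D\le71L$ and $\log(18kN^2)\le2L$. By (A2), the second term is at most $e^{-L}$ when $C_0$ is large enough. This proves (6.4). ∎

### 6.3 Proof of Theorem 4.2

The event in the statement depends only on $T$. By Theorem 4.1, it suffices to show that it has probability at least $1-2\delta$ in the i.i.d. experiment.

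We treat each draw through its density with respect to the prior, as in [4, 1]. Let $\Lambda_t$ be the partition function of round $t$. The density $e^{-\beta S(\ell_{t,\theta})}/\Lambda_t(S)$ is smaller than $e^{-L}$ at $\hat\theta_t$ with conditional probability at most $e^{-L}$. Combine this with the variational formula
$$-\log\Lambda_t(S)=\inf_\rho\Big\{\beta\int S(\ell_{t,\theta})\,\rho(d\theta)+\mathrm{KL}(\rho,\Pi_t)\Big\}.$$
With probability at least $1-\delta$, for all $t$ and $\rho$,
$$\frac{S(\ell_{t,\hat\theta_t})}N\le\int\frac{S(\ell_{t,\theta})}N\,\rho(d\theta)+\frac{\mathrm{KL}(\rho,\Pi_t)+L}{\beta N}.$$

The infimum in the theorem is attained at $\rho_t\propto e^{-\beta NR_t}\Pi_t$, which is determined by $T$. Apply Lemma 6.2 to the $2k$ functions $\ell_{t,\hat\theta_t}$ and $\int\ell_{t,\theta}\,\rho_t(d\theta)$. Replacing $S/N$ by $\pi$ on both sides costs at most $5\beta\sqrt k+L/(\beta N)$. ∎

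### 6.4 Proofs of Theorem 5.1 and Corollary 5.2

Between two rejections, every answer is an acceptance. The stream that a monitor will receive, as long as it does not stop, is therefore determined by the outputs of the earlier monitors. So the interaction is a Gibbs protocol with $k$ steps, some of which may have empty streams. The conclusion of Theorem 5.1 depends only on $T$, and at a cost $\delta$ we may work in the i.i.d. experiment.

There are at most $2M$ tests. The probability of an alarm at some test with $w_j<\delta/(2M)$ is at most $\delta$. A given monitor passes its first test with $w_j>2M/\delta$ with probability at most $\delta/(2M)$. Over the $k\le M$ monitors, this adds at most $\delta$.

Outside these events and the exceptional event of Lemma 6.2, an alarm on $(q,a)$ implies $\pi(q)\le a+u$, and the absence of an alarm implies $\pi(q)\ge a-u$, where
$$u=\frac52\beta\sqrt k+\frac{3\log(2M/\delta)}{2\beta N}\le\frac\alpha4.$$
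Applying this to the two tests attached to each pair $(q,v)$ proves Theorem 5.1.

For Corollary 5.2, we use the reduction of Hardt and Rothblum [9]. Maintain a distribution $\mu$ on $\{0,1\}^d$, initially uniform. Given a query $q$, submit $(q,\mu(q))$ to the holdout, and return $\mu(q)$ if it is accepted. If it is too low, replace $\mu$ by the measure proportional to $e^{\alpha q}\mu$. If it is too high, use $e^{-\alpha q}\mu$. Then submit $q$ again with the new value $\mu(q)$.

Let $\bar\pi$ be the stationary law of the record. On the event of Theorem 5.1, Hoeffding's lemma shows that each update decreases $\mathrm{KL}(\bar\pi,\mu)$ by at least $\alpha^2/4-\alpha^2/8=\alpha^2/8$. The initial value is at most $d\log2$. So the budget $k=\lceil6d/\alpha^2\rceil$ is never exhausted, and Theorem 5.1 with $M+k$ submissions gives the result. ∎

### 6.5 Proof of Proposition 5.4

We use the graphs of [14]. Let $p<q$ be primes congruent to $1$ modulo $4$, with $p$ a square modulo $q$. Then there is a $(p+1)$-regular graph with $q(q^2-1)/2$ vertices and girth at least $2\log_pq$, whose simple random walk satisfies $\lambda(P)\le2\sqrt p/(p+1)$.

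Choose $p\ge4\exp(2\log^3N)$ with $\log p=O(\log^3N)$. By Linnik's theorem, there is a prime $q\equiv1\pmod{4p^N}$ with $q\le p^{O(N)}$. By quadratic reciprocity, $p$ is a square modulo $q$. The resulting graph has the required value of $\lambda(P)$ and girth larger than $2N$. Its vertices have names of $O(N\log^3N)$ bits, which we cut into $k-1=O(\sqrt N\log^3N)$ blocks of $\lfloor\beta N/8\rfloor$ bits.

With probability at least $1-N/p$, the walk $X_1,\dots,X_N$ does not backtrack. By the girth bound, two non-backtracking paths with $N$ vertices that agree at two positions also agree between them. If their midpoints differ, they therefore differ in at least $N/2$ positions.

For $t<k$, let $d_t(X,s)$ be the Hamming distance from the data to the set of non-backtracking paths whose midpoint has $t$-th block $s$. Algorithm $t$ outputs $s$ with probability proportional to $e^{-\beta d_t(X,s)/2}$. It is $\beta$-differentially private, because one observation changes $d_t$ by at most $1$. On a non-backtracking path, it returns the wrong block with probability at most $2^{\beta N/8}e^{-\beta N/4}\le e^{-\sqrt N/8}$. So the midpoint is recovered with probability tending to $1$.

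Let $B$ be the ball of radius $(N-1)/2$ around the decoded vertex, or around a default vertex if decoding fails. The girth bound gives $\pi(B)\le1/p$. The last algorithm outputs $S(B)/N$ plus Laplace noise of scale $1/(\beta N)$, which is also $\beta$-differentially private. On the chain, this output tends to $1$ in probability.

In the i.i.d. experiment, replacing $X'_i$ by an independent copy changes the law of the first $k-1$ outputs by at most $2k\beta^2$ in Kullback-Leibler divergence. By Pinsker's inequality,
$$\mathbb P(X'_i\in B)\le\frac1p+\beta\sqrt k\longrightarrow0.$$
The last output then tends to $0$ in probability, so the total variation distance tends to $1$. ∎

## References

[1] P. Alquier and W. Kengne. Minimax optimality of deep neural networks on dependent data via PAC-Bayes bounds. arXiv preprint, 2024.

[2] R. Bassily and Y. Freund. Typical stability. arXiv preprint, 2016.

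[3] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

[4] O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS, 2007.

[5] S. Chatterjee. A simple invariance theorem. arXiv preprint, 2005.

[6] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

[7] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

[8] C. Dwork, M. Naor, O. Reingold, G. Rothblum and S. Vadhan. On the complexity of differentially private data release. *STOC*, 2009.

[9] M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

[10] A. Healy. Randomness-efficient sampling within NC¹. *Computational Complexity* 17, 2008.

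[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[12] V. Karagulyan and P. Alquier. Empirical PAC-Bayes bounds for Markov chains. *AISTATS*, 2026. arXiv:2509.20985.

[13] A. Kontorovich, M. Sadigurschi and U. Stemmer. Adaptive data analysis with correlated observations. *ICML*, 2022. arXiv:2201.08704.

[14] A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. *Combinatorica* 8, 1988.

[15] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[16] D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* 20, 2015.

[17] E. Rapoport, E. Cohen and U. Stemmer. Tight bounds for answering adaptively chosen concentrated queries. arXiv:2507.13700, 2025.

[18] R. Rogers, A. Roth, A. Smith and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. *FOCS*, 2016.

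[19] T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015. arXiv:1410.1228.

[20] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22, 1994.

[21] J. Zhao. Adaptive statistical learning with Bayesian differential privacy. arXiv:1911.00765, 2019.
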